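\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\lbar}{\overline{\log}}

\title{A Short Proof of the Regret Bound for the\\ $k$-Nearest Neighbour UCB Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of the regret bound of Reeve, Mellor and Brown for the $k$-Nearest Neighbour UCB algorithm. The original proof constructs nested partitions of the covariate space and develops a self-normalised concentration inequality. We replace the first by one double count and the second by Markov's inequality and a geometric series. The algorithm, the assumptions and the range of the exploration parameter are unchanged, and the method also covers the $k$-Nearest Neighbour KL-UCB algorithm. We recover the published bounds in full, unless the margin exponent exceeds the dimension by exactly one. In that case we recover them with the constant multiplied by the logarithm of the Lipschitz constant, and we show that they are false without this factor.
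\end{abstract}

\section{Introduction}

In a multi-armed bandit problem a learner repeatedly chooses one of several arms and sees only the reward of that arm. The UCB algorithm \citep{auer} and its refinement KL-UCB \citep{garivier} pull the arm with the largest upper confidence bound on its mean. When each round comes with a covariate, the means become functions of the covariate. For smooth functions on a Euclidean cube, \citet{rigollet} and \citet{perchet} determined the minimax regret under a margin condition, using algorithms which divide the cube into bins.

\citet*{reeve} replaced the bins by nearest neighbours. Their $k$-NN UCB algorithm runs on any metric space and is told neither the horizon $n$ nor the intrinsic dimension $d$. Their main theorem bounds its regret by $n^{1-\min\{(\alpha+1)/(d+2),1\}}$, up to logarithmic factors, where $\alpha$ is the margin exponent.

Most of the work in their proof lies in two places. Firstly, they build a nested sequence of partitions of the metric space, controlling the diameter and the measure of every cell, and select cells from different levels by induction. Secondly, they extend the self-normalised inequality of \citet{garivier} to general Legendre transforms by a peeling argument. This is what permits every exploration parameter $\theta>4$: a plain union bound over the number of neighbours and the number of pulls is summable only for $\theta>6$.

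The closest later analysis is that of \citet{zhao}, adapted to batches by \citet{arya}. It avoids partitions by introducing the expected density of the pulls of an arm and averaging it over balls whose radii vary with the gap. However, it concerns a different algorithm, with wider confidence intervals which depend upon $n$ and $d$. It also assumes Euclidean covariates with a density and $\alpha\le d$, so it does not give the theorem of \citet{reeve}.

We prove that theorem without either of its two original tools, and without densities. Consider the pulls of one arm at gap about $u$. If the arm was still uncertain when pulled, we draw a ball of radius proportional to $u$ around the covariate. No point lies in more than $O(u^{-2}\log n)$ of these balls, so comparing measures counts the pulls. Otherwise some confidence bound was wrong by a fixed fraction of $u$. This slack turns the union bound over the number of pulls into a geometric series, and there are $O(u^{-2})$ such rounds in expectation. That is no more than the allowance for a single ball, so the first count absorbs the second. Integrating over $u$ gives the regret.

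The individual ingredients have precedents. Looking at the last pull in a small region is the idea of \citet[Lemma 3]{reeve}. Counting pulls by gap level is standard for zooming algorithms \citep{kleinberg,slivkins}, and \citet{potfer} convert such counts into integrals of the gap. Our double count is a pathwise, fixed-radius relative of the averaging of \citet{zhao}. The use of slack in place of peeling comes from the analysis of bandits without covariates; see \citet[Chapters 8 and 10]{lattimore}. Our contribution is to combine these into a short proof of the full theorem, and to correct its statement at $\alpha=d+1$.

\section{Bandits on a metric space}

This section and the next recall the setting and the algorithms of \citet{reeve}.

\subsection{Notation}

Let $(\X,\rho)$ be a metric space with open balls $B(x,r)$, and write $[q]=\{1,\dots,q\}$ and $\lbar(z)=\max\{1,\log z\}$. There are $A$ arms. The pairs $(X_t,Y_t)$ are independent copies of a pair $(X,Y)\in\X\times\R^A$. The law of $X$ is $\mu$, and as usual $\mu(\supp(\mu))=1$, which is automatic when $\X$ is separable. The mean rewards $f^a(x)=\E[Y^a\mid X=x]$ take values in $[0,1]$. Put
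\[
f^*(x)=\max_{a\in[A]}f^a(x),\qquad \Delta^a(x)=f^*(x)-f^a(x),\qquad M=\max_{a\in[A]}\sup_{x\in\X}\Delta^a(x)\le1.
\]
Let $\Delta(x)$ be the least positive value among the gaps $\Delta^a(x)$, or zero if they all vanish.

In round $t$ a policy $\pi$ chooses an arm $\pi_t$ as a function of $X_t$ and the history $(X_s,\pi_s,Y_s^{\pi_s})_{s<t}$. Its regret is $R_n(\pi)=\sum_{t\in[n]}(Y_t^{\pi_t^*}-Y_t^{\pi_t})$, where $\pi_t^*$ is the first arm maximising $f^a(X_t)$. Conditioning on $X_t$ and the history gives
\begin{equation}\label{eq:regret}
\E[R_n(\pi)]=\sum_{t\in[n]}\E[\Delta^{\pi_t}(X_t)].
\end{equation}

\subsection{Assumptions}

All constants below are positive. The first three assumptions are used throughout, and the last two are alternatives.

\begin{assumption}[Dimension]\label{as:dim}
$\mu(B(x,r))\ge C_d\,r^d$ whenever $x\in\supp(\mu)$ and $0<r<R_\X$.
\end{assumption}

\begin{assumption}[Lipschitz]\label{as:lip}
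Every $f^a$ is $\lambda$-Lipschitz.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
$\mu(\{x:0<\Delta(x)<\delta\})\le C_\alpha\,\delta^\alpha$ whenever $0<\delta<\delta_\alpha$.
\end{assumption}

\begin{assumption}[Subgaussian noise]\label{as:subg}
$\E[e^{\eta(Y^a-f^a(x))}\mid X=x]\le e^{\eta^2/2}$ for all $a\in[A]$, $x\in\X$ and $\eta\in\R$.
\end{assumption}

\begin{assumption}[Bounded rewards]\label{as:bdd}
Every $Y^a$ takes values in $[0,1]$.
\end{assumption}

We call $R_\X,C_d,d,\delta_\alpha,C_\alpha,\alpha$ the \emph{structural constants}. Note that $\lambda$ is not among them.

\section{Nearest neighbour algorithms}

\subsection{The index strategy}

Fix $\theta>0$ and a non-decreasing function $\varphi:\N\to[1,\infty)$. In round $t$, order the earlier rounds $s$ by $\rho(X_s,X_t)$, breaking ties by time. For $k\in[t-1]$ let $\Gamma_{t,k}$ consist of the first $k$ of them, and let $r_{t,k}=\max_{s\in\Gamma_{t,k}}\rho(X_s,X_t)$. Let $J^a_{t,k}=\{s\in\Gamma_{t,k}:\pi_s=a\}$ and define
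\[
N^a_{t,k}=|J^a_{t,k}|,\qquad
\hat f^a_{t,k}=\frac1{N^a_{t,k}}\sum_{s\in J^a_{t,k}}Y^a_s,\qquad
U^a_{t,k}=\sqrt{\frac{\theta\log t}{N^a_{t,k}}}+\varphi(t)\,r_{t,k}.
\]
When $N^a_{t,k}=0$ we set $\hat f^a_{t,k}=0$ and $U^a_{t,k}=\infty$. The \emph{$k$-NN index strategy} with index $\I^a_{t,k}$ pulls each arm once in rounds $1,\dots,A$. In each round $t>A$ it acts as follows.
\begin{enumerate}
\item For every arm $a$, take $k_t(a)\in[t-1]$ minimising the uncertainty $U^a_{t,k}$. Call the minimum $U^a_t$.
\item Pull an arm $\pi_t$ maximising $\I^a_{t,k_t(a)}$.
\end{enumerate}
A minimising $k$ has $N^a_{t,k}\ge1$, and it captures every earlier pull of $a$ within distance $r_{t,k}$ of $X_t$. Hence our ordering of equidistant neighbours involves no loss of generality.

To state the results, put $\varphi^{-1}(\lambda)=\inf\{t\in\N:\varphi(t)\ge\lambda\}$ and
\[
\beta=\min\Big\{\frac{\alpha+1}{d+2},\,1\Big\},\qquad
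\Lambda=\begin{cases}1&\text{if }\alpha\ne d+1,\\ \lbar(\lambda)&\text{if }\alpha=d+1.\end{cases}
\]

\subsection{$k$-Nearest Neighbour UCB}

The $k$-NN UCB algorithm uses the index $\I^a_{t,k}=\hat f^a_{t,k}+U^a_{t,k}$.

\begin{theorem}\label{thm:ucb}
Under Assumptions \ref{as:dim}--\ref{as:subg}, let $\pi$ be the $k$-NN UCB algorithm with $\theta>4$. There is a constant $C$, determined by $\theta$ and the structural constants, such that for every $n\in\N$,
\begin{equation}\label{eq:main}
\E[R_n(\pi)]\le M\varphi^{-1}(\lambda)+MA+C\,\Lambda\,A\,n\left(\frac{\varphi(n)^d\,\lbar(n)}{n}\right)^{\beta}.
\end{equation}
\end{theorem}

Theorem 1 of \citet{reeve} is this statement with $\Lambda$ omitted and with the larger term $CAM\varphi(n)^d$ in place of $MA$. Thus \eqref{eq:main} contains it for all $\alpha\ne d+1$. For $\alpha=d+1$ the published statement is false, because its constant may not depend upon $\lambda$. Appendix \ref{app:example} shows that $\lbar(\lambda)$ is exactly the missing factor. The original proof bounds $\sum_{l=0}^q4^{l(d+1-\alpha)}$ by a constant times the sum of its first and last terms, a step which fails at this one exponent.

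We deduce Theorem \ref{thm:ucb} from Theorem \ref{thm:general} in Appendix \ref{app:ucb}.

\subsection{$k$-Nearest Neighbour KL-UCB}

For $p,q\in[0,1]$ let $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual conventions at the endpoints. The $k$-NN KL-UCB algorithm uses the index
\begin{equation}\label{eq:klindex}
\I^a_{t,k}=\sup\big\{\omega\in[0,1]:N^a_{t,k}\kl(\hat f^a_{t,k},\omega)\le\theta\log t\big\}+\varphi(t)\,r_{t,k}.
\end{equation}

\begin{theorem}\label{thm:kl}
Under Assumptions \ref{as:dim}--\ref{as:margin} and \ref{as:bdd}, let $\pi$ be the $k$-NN KL-UCB algorithm with $\theta>2$. Then \eqref{eq:main} holds for every $n\in\N$, with $C$ determined by $\theta$ and the structural constants.
\end{theorem}

As $M\le1$, this gives Theorem 2 of \citet{reeve}, with the same necessary correction at $\alpha=d+1$. The proof is in Appendix \ref{app:kl}.

\section{Regret analysis}

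Both theorems rest on the following bound, which holds for any index. Its hypothesis says that an arm is seldom pulled when its gap is well above twice its uncertainty.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:dim}--\ref{as:margin}, let $\pi$ be a $k$-NN index strategy. Let $\G_1,\dots,\G_n$ be events, with $\G_t$ empty whenever $\varphi(t)<\lambda$. Suppose that for some $b\ge0$,
\begin{equation}\label{eq:hyp}
\sum_{t=A+1}^n\Prob\big[\G_t,\ \pi_t=a,\ \Delta^a(X_t)>2U^a_t+2v\big]\le\frac b{v^2}
\qquad\text{for all }a\in[A],\ v>0.
\end{equation}
Put $K=\varphi(n)^d(1+b+\theta\log n)$. Then, with $C$ determined by the structural constants,
\[
\E[R_n(\pi)]\le M\sum_{t\in[n]}(1-\Prob[\G_t])+MA+C\,\Lambda\,A\,n\,(K/n)^\beta.
\]
\end{theorem}

We may assume that $\varphi(n)\ge\lambda$, since otherwise every $\G_t$ is empty and the bound is trivial. Given an arm $a$ and a level $u\in(0,1)$, define
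\[
S^a_u=\{x\in\supp(\mu):u<\Delta^a(x)\le2u\},\qquad W^a_u=\{x\in\X:0<\Delta^a(x)<3u\}.
\]
Let $\kappa=\min\{R_\X,1/16\}$. The gap $\Delta^a$ is $2\lambda$-Lipschitz. Together with Assumption \ref{as:dim}, this shows that for all $x\in S^a_u$ and $\ell\ge\max\{1,\lambda\}$,
\begin{equation}\label{eq:ball}
B(x,\kappa u/\ell)\subseteq W^a_u\qquad\text{and}\qquad\mu\big(B(x,\kappa u/\ell)\big)\ge C_d(\kappa u/\ell)^d.
\end{equation}
Set $r=\kappa u/\varphi(n)$ and $V^a_u=\mu(W^a_u)/(C_d\,r^d)$. By \eqref{eq:ball} we have $V^a_u\ge1$ unless $S^a_u$ is empty.

\begin{lemma}\label{lem:count}
Let $H$ be the set of rounds $t\in\{A+1,\dots,n\}$ with $\pi_t=a$, $X_t\in S^a_u$ and $U^a_t>u/4$. Then $|H|\le(1+64\,u^{-2}\theta\log n)\,V^a_u$.
\end{lemma}

\begin{proof}
Suppose a point lies in $B(X_s,r)$ for $j\ge2$ rounds $s\in H$, and let $t$ be the last of them. The other $j-1$ are earlier pulls of $a$ within distance $2r$ of $X_t$. Taking $k$ to be the number of all $s<t$ with $\rho(X_s,X_t)\le2r$, we obtain
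\[
\frac u4<U^a_t\le U^a_{t,k}\le\sqrt{\frac{\theta\log n}{j-1}}+2\varphi(n)r\le\sqrt{\frac{\theta\log n}{j-1}}+\frac u8.
\]
Hence no point lies in more than $1+64\,u^{-2}\theta\log n$ of the balls. By \eqref{eq:ball},
\[
|H|\,C_d\,r^d\le\int_{W^a_u}\sum_{s\in H}\one\{x\in B(X_s,r)\}\,d\mu(x)\le(1+64\,u^{-2}\theta\log n)\,\mu(W^a_u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Below, $c_1,\dots,c_4$ are positive and determined by the structural constants. Let $T^a_u$ count the rounds $t\in\{A+1,\dots,n\}$ in which $\G_t$ holds, $\pi_t=a$ and $X_t\in S^a_u$. Every $z\in[0,1]$ equals $2\int_0^1\one\{u<z\le2u\}\,du$, so \eqref{eq:regret} gives
\[
\E[R_n(\pi)]\le M\sum_{t\in[n]}(1-\Prob[\G_t])+MA+2\sum_{a\in[A]}\int_0^1\E[T^a_u]\,du.
\]
It remains to bound each integral by a constant times $\Lambda\,n(K/n)^\beta$.

A round counted by $T^a_u$ either belongs to $H$ or has $\Delta^a(X_t)>u\ge2U^a_t+u/2$. By \eqref{eq:hyp} with $v=u/4$, the expected number of the latter kind is at most $16b/u^2$. Now either $S^a_u$ is empty and $T^a_u=0$, or $V^a_u\ge1$. In both cases Lemma \ref{lem:count} gives
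\[
\E[T^a_u]\le(1+64\,\theta\log n+16b)\,u^{-2}\,V^a_u\le c_1K\,u^{-d-2}\mu(W^a_u).
\]
We also have $\E[T^a_u]\le n\,\mu(W^a_u)$. On $W^a_u$ we have $0<\Delta<3u$, so Assumption \ref{as:margin} gives $\mu(W^a_u)\le c_2u^\alpha$, where $c_2=3^\alpha\max\{C_\alpha,\delta_\alpha^{-\alpha}\}$ also covers the case $3u\ge\delta_\alpha$. Therefore
\begin{equation}\label{eq:level}
\E[T^a_u]\le c_3\,u^\alpha\min\{n,\,Ku^{-d-2}\}.
\end{equation}

If $\alpha<d+1$, we integrate the right-hand side over $(0,\infty)$, splitting at $u=(K/n)^{1/(d+2)}$. The result is $c_3\big(\frac1{\alpha+1}+\frac1{d+1-\alpha}\big)\,n(K/n)^\beta$.

If $\alpha\ge d+1$ then $n(K/n)^\beta=K$. For $\alpha>d+1$ the integral over $(0,1)$ is at most $c_3K/(\alpha-d-1)$. For $\alpha=d+1$, take $\ell=\max\{1,\lambda\}$ in \eqref{eq:ball}. If $S^a_u$ is non-empty then $C_d(\kappa u/\ell)^d\le c_2u^{d+1}$. Hence $T^a_u=0$ for $u<c_4\ell^{-d}$, where we may take $c_4\le1$. By \eqref{eq:level} the integral is at most $c_3K\log(\ell^d/c_4)$, which is at most a constant times $\Lambda K$.
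\end{proof}

Theorem \ref{thm:general} also yields the general bound of \citet[Theorem 3]{reeve} whenever $\theta\,\lbar(n)\ge1$, again with the factor $\Lambda$. Their event $\G_t$ requires $\varphi(t)\ge\lambda$ and $\I^a_{t,k}-2U^a_{t,k}\le f^a(X_t)\le\I^a_{t,k}$ for all $a$ and $k$. On this event $\pi_t=a$ forces $\Delta^a(X_t)\le2U^a_t$ for $t>A$, so \eqref{eq:hyp} holds with $b=0$.

\section{Discussion}

We have derived the regret bounds for both nearest neighbour algorithms from the single estimate \eqref{eq:level}. The metric space needs no decomposition, because the minimisation over $k$ already limits the overlap of the balls around the pulls. No self-normalised inequality is needed either. A confidence bound causes an extra pull at gap $u$ only if it errs by a fixed fraction of $u$, and such errors are controlled by Chernoff's method alone.

The thresholds $\theta>4$ and $\theta>2$ enter only when the union bound over $k$ is summed over time. We leave open whether they can be lowered.

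\appendix

\section{Proof of Theorem \ref{thm:ucb}}\label{app:ucb}

We apply Theorem \ref{thm:general} with the deterministic events $\G_t=\{\varphi(t)\ge\lambda\}$, at most $\varphi^{-1}(\lambda)$ of which fail. Since $K\le(1+b+\theta)\varphi(n)^d\,\lbar(n)$, it suffices to verify \eqref{eq:hyp} with $b$ depending only on $\theta$.

Fix $v>0$ and $t>A$ with $\varphi(t)\ge\lambda$. Let $\Prob_X$ and $\E_X$ denote conditioning on $X_1,\dots,X_t$, which fixes $\Gamma_{t,k}$, $r_{t,k}$ and the optimal arm $a^*=\pi^*_t$. For $m\ge1$ define the event
\[
F^a_{k,m}=\big\{N^a_{t,k}=m,\ \ f^a(X_t)\notin[\,\I^a_{t,k}-2U^a_{t,k}-v,\ \I^a_{t,k}+v\,]\big\}.
\]
If $\pi_t=a$ and none of these events occurs for $a$ or $a^*$, then
\[
f^*(X_t)-v\le\I^{a^*}_{t,k_t(a^*)}\le\I^a_{t,k_t(a)}\le f^a(X_t)+2U^a_t+v.
\]
Consequently,
\begin{equation}\label{eq:union}
\Prob_X\big[\pi_t=a,\ \Delta^a(X_t)>2U^a_t+2v\big]\le\sum_{k<t}\sum_{m\ge1}\big(\Prob_X[F^a_{k,m}]+\Prob_X[F^{a^*}_{k,m}]\big).
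\end{equation}

Under $\Prob_X$ the vectors $Y_1,\dots,Y_{t-1}$ are independent, and $\pi_s$ is a function of $Y_1,\dots,Y_{s-1}$. Suppose that for each $s\in\Gamma_{t,k}$ we have a function $Z_s$ of $Y^a_s$ with $\E_X[e^{Z_s}]\le1$. Integrating out $Y_{t-1},\dots,Y_1$ in turn shows that $\E_X[\exp(\sum_{s\in J^a_{t,k}}Z_s)]\le1$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob_X\Big[\sum_{s\in J^a_{t,k}}Z_s\ge y\Big]\le e^{-y}\qquad(y\in\R).
\end{equation}

So far the index has been arbitrary. For the UCB index, $F^a_{k,m}$ implies $|\hat f^a_{t,k}-f^a(X_t)|>U^a_{t,k}+v$. Since $|f^a(X_s)-f^a(X_t)|\le\varphi(t)\,r_{t,k}$ for $s\in\Gamma_{t,k}$, it follows that for one choice of sign,
\begin{equation}\label{eq:dev}
\pm\sum_{s\in J^a_{t,k}}\big(Y^a_s-f^a(X_s)\big)>mz,\qquad\text{where }z=\sqrt{\frac{\theta\log t}m}+v.
\end{equation}
Assumption \ref{as:subg} allows us to take $Z_s=\pm z\,(Y^a_s-f^a(X_s))-z^2/2$ and $y=mz^2/2$ in \eqref{eq:markov}. Hence, for every arm $a$,
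\[
\Prob_X[F^a_{k,m}]\le2e^{-mz^2/2}\le2\,t^{-\theta/2}e^{-mv^2/2}.
\]
As $\sum_{m\ge1}e^{-mv^2/2}\le2/v^2$, the right-hand side of \eqref{eq:union} is at most $8\,t^{1-\theta/2}/v^2$. Taking expectations and summing over $t$ gives \eqref{eq:hyp} with $b=8\sum_{t\ge1}t^{1-\theta/2}$, which is finite for $\theta>4$.\qed

\section{Proof of Theorem \ref{thm:kl}}\label{app:kl}

We keep the argument of Appendix \ref{app:ucb} up to \eqref{eq:markov}. We shall show that each of the two ways in which $F^a_{k,m}$ can occur has probability at most $t^{-\theta}e^{-2mv^2}$. Then \eqref{eq:union} gives \eqref{eq:hyp} with $b=2\sum_{t\ge1}t^{1-\theta}$, which is finite for $\theta>2$.

For $0\le w\le q\le p\le1$ we have
\begin{equation}\label{eq:kl}
\kl(w,p)=\kl(w,q)+\int_q^p\frac{y-w}{y(1-y)}\,dy\ge\kl(w,q)+2(p-q)^2.
\end{equation}
The case $w=q$ is Pinsker's inequality, and shows that $\I^a_{t,k}\le\hat f^a_{t,k}+U^a_{t,k}$.

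Suppose first that $N^a_{t,k}=m$ and $f^a(X_t)<\I^a_{t,k}-2U^a_{t,k}-v$. Then $\hat f^a_{t,k}-f^a(X_t)>U^a_{t,k}+v$, so \eqref{eq:dev} holds with the positive sign. Hoeffding's lemma \citep{hoeffding} states that $\E[e^{\eta(\xi-\E\xi)}]\le e^{\eta^2/8}$ for every random variable $\xi\in[0,1]$ and every $\eta\in\R$. We may therefore take $Z_s=4z\,(Y^a_s-f^a(X_s))-2z^2$ in \eqref{eq:markov}. This bounds the probability by $e^{-2mz^2}\le t^{-\theta}e^{-2mv^2}$.

Suppose next that $N^a_{t,k}=m$ and $f^a(X_t)>\I^a_{t,k}+v$. Put $p=f^a(X_t)-\varphi(t)\,r_{t,k}$ and $q=p-v$, both of which are fixed under $\Prob_X$. The supremum in \eqref{eq:klindex} is less than $q$, so $0<q<1$ and $\hat f^a_{t,k}$ lies in the fixed set
\[
\{y\in[0,q):m\kl(y,q)>\theta\log t\}.
\]
We may assume that this set is non-empty. Its supremum $w\le q$ satisfies $m\kl(w,q)\ge\theta\log t$ by continuity. For $\eta\ge0$ let $\psi(\eta)=\log(1-p+pe^{-\eta})$. We have $e^{-\eta y}\le1-y+ye^{-\eta}$ on $[0,1]$, and $f^a(X_s)\ge p$ for $s\in\Gamma_{t,k}$. Thus \eqref{eq:markov} applies to $Z_s=-\eta Y^a_s-\psi(\eta)$, and
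\[
\Prob_X\big[N^a_{t,k}=m,\ \hat f^a_{t,k}\le w\big]\le\inf_{\eta\ge0}e^{m(\eta w+\psi(\eta))}=e^{-m\kl(w,p)}\le t^{-\theta}e^{-2mv^2}.
\]
The infimum is attained at $e^\eta=\frac{p(1-w)}{w(1-p)}$, or approached as $\eta\to\infty$ if $w=0$ or $p=1$. The last inequality follows from \eqref{eq:kl}.\qed

\section{The exponent $\alpha=d+1$}\label{app:example}

In this appendix we show that the factor $\Lambda$ cannot be improved. The example plays no part in the proofs above.

\begin{prop}\label{prop:example}
Fix $d,\theta>0$. For each integer $Q\ge2$ there is a two-armed problem satisfying Assumptions \ref{as:dim}--\ref{as:bdd} with $\lambda=Q^{1/d}$, $\alpha=d+1$, $R_\X=\delta_\alpha=1$, $C_d=3^{-d}/2$ and $C_\alpha=2$, on which both algorithms, run with $\varphi\equiv\lambda$, satisfy
\[
\liminf_{n\to\infty}\frac{\E[R_n(\pi)]}{\log n}\ge\frac\theta8\,Q\log Q=\frac{\theta d}8\,\lambda^d\log\lambda.
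\]
\end{prop}

Theorems 1 and 2 of \citet{reeve} would bound this limit by $2C\lambda^d$ with $C$ independent of $Q$, which is impossible for large $Q$. The bound \eqref{eq:main} gives $2C\lambda^d\,\lbar(\lambda)$, which has the correct order.

\begin{proof}
Let $\X=\{0,\dots,Q\}$ and $g_i=i/(4Q)$, with the ultrametric $\rho(i,j)=3\max\{g_i,g_j\}/\lambda$ for $i\ne j$. Give each $i\ge1$ the mass $g_i^d/(2Q)=(g_i/\lambda)^d/2$, and put the remaining mass, which is at least $1/2$, at $0$. At the point $i$ the rewards are deterministic: $Y^1=1/2$ and $Y^2=1/2-g_i$.

Assumptions \ref{as:subg} and \ref{as:bdd} are immediate, and Assumption \ref{as:lip} holds since $|g_i-g_j|\le\lambda\rho(i,j)/3$. A ball $B(i,r)$ with $0<r<1$ either contains $0$ or has $r\le3g_i/\lambda$. In both cases its mass is at least $(r/3)^d/2$, which is Assumption \ref{as:dim}. At most $4Q\delta$ points have $0<g_i<\delta$, each of mass at most $\delta^d/(2Q)$, which gives Assumption \ref{as:margin}.

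Fix $i\ge1$ and write $g=g_i\le1/4$. Consider a round $t>2$ with $X_t=i$, and let $n_1,n_2$ be the numbers of earlier pulls of the two arms at $i$. We claim that arm $2$ is pulled if
\[
n_1>\frac{\theta\log t}{g^2}\qquad\text{and}\qquad n_2\le\frac{\theta\log t}{16g^2}.
\]
Taking the earlier visits to $i$ as neighbours shows that $U^1_t<g$, so the index of arm $1$ is below $1/2+g$. Let $r$ be the radius selected for arm $2$. If $r>0$ then $\lambda r\ge3g$, and its index is at least $(1/2-g-\lambda r/3)+\lambda r\ge1/2+g$. If $r=0$ then its estimate is $1/2-g$ and is based on at most $n_2$ pulls. The UCB bonus is then at least $4g$, while
\[
\kl(1/2-g,\,1/2+g)=2g\log\frac{1+2g}{1-2g}\le16g^2.
\]
So for either algorithm the index is again at least $1/2+g$, and the claim follows.

Almost surely, for all large $n$, the point $i$ is visited at least $2\sqrt n+2$ times by round $n$. Suppose arm $2$ is pulled there fewer than $\sqrt n$ times. Then at the last pull of arm $1$ at $i$ we have $t>n_1>\sqrt n>g^{-2}\theta\log n$, and the claim forces $n_2>\theta\log n/(32g^2)$. In either case, for large $n$, arm $2$ is pulled at $i$ at least $\theta\log n/(32g^2)$ times, at a cost of $g$ each time. Hence, almost surely,
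\[
\liminf_{n\to\infty}\frac{R_n(\pi)}{\log n}\ge\frac\theta{32}\sum_{i=1}^Q\frac1{g_i}\ge\frac\theta8\,Q\log Q.
\]
Since $R_n(\pi)\ge0$ in this problem, Fatou's lemma gives the same bound for the expectation.
\end{proof}

\end{document}
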